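# The Index of Spurious Critical Points: a Topological Study of Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trager, Kohn and Bruna showed that, for a linear network with a smooth convex loss, a critical point created by the parameterization is never a bad local minimum. In Morse-theoretic terms, such a point is either a global minimum or has index at least one. We determine how large the index is. Since the Hessian may vanish, we measure the index by the local connectivity of the region where the loss is smaller. For every architecture, every smooth loss and every critical point, we prove a lower bound that depends only on the widths, the rank of the end-to-end matrix, and the rank of the gradient in function space. The quadratic loss attains this bound for all values of these data. For generic losses we also compute the index exactly at every critical point, however singular: it is the index in function space plus half of the extra codimension of the critical locus.

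## 1 Introduction

Most results on the landscape of linear networks decide whether a critical point is a local minimum. For a Morse function, this only asks whether the *index* is zero. The value of the index says more. A saddle of index one is a mountain pass, which can separate two valleys, while a saddle of index $k$ obstructs no family of parameters of dimension less than $k$. In a deep linear network the Hessian cannot supply this information, because many saddles have no direction of negative curvature.

In this paper we compute a topological version of the index. Following Trager et al. (2020), we factor the loss as $L=\ell\circ\mu$, where $\mu$ multiplies the weight matrices. They call a critical point *pure* if its image is a smooth critical point of $\ell$ on the functional space, and *spurious* otherwise. Their main landscape result (Propositions 9 and 10) states that a critical point is a saddle if its product has less than the maximal rank and the gradient of $\ell$ there is nonzero. For convex $\ell$, non-global local minima are therefore pure. We replace the conclusion "index at least one" by the best possible bound, with no additional hypothesis.

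**Related work.** The absence of bad minima for the quadratic loss is due to Baldi & Hornik (1989) and Kawaguchi (2016); Lejay et al. (2026) give a recent geometric proof. General losses were treated by Laurent & von Brecht (2018), Zhang (2019) and Trager et al. (2020). The finest classification of saddles that we know is by Achour et al. (2024). For the quadratic loss with generic data, they decide which saddles have a negative Hessian eigenvalue. We borrow their device of arranging the weights in a cycle.

The constant in our bound is the codimension of the set of matrix tuples with product zero. Pepin Lehalleur & Rimányi (2024) computed it and related it to the learning coefficient of Aoyagi (2024). Those works concern global minima. Gesmundo (2016) studied the singular locus of the trace of a matrix product using representations of a cyclic quiver, which we also use. To our knowledge, none of these works determines the index of the degenerate saddles.

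**Table 1:** Spurious critical points with $\nabla\ell\neq0$.

| | earlier results | this paper |
|---|---|---|
| **any smooth loss** | index $\ge1$ | sharp lower bound |
| **generic smooth loss** | index $\ge1$ | exact index |
| **generic quadratic loss** | strict or non-strict saddle | exact index |

**Main contributions.**

- Let $d_1,\dots,d_{h-1}$ be the hidden widths, $e$ the rank of the product, and $g$ the rank of $\nabla\ell$. We show that every critical point has index at least an explicit number $C(g,d_1-e,\dots,d_{h-1}-e)$. This number is at least half the product of its two smallest arguments (Theorem 5).
- We show that the bound is attained for every architecture and every possible pair $(e,g)$ (Proposition 8).
- Under a generic condition in function space, we give the exact index at all critical parameters (Theorem 7).

**Notation.** Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean or Frobenius norm. We write $A\oplus B$ for a block diagonal matrix, allowing rectangular blocks. For a set $X$ that is semialgebraic in some smooth chart, $\dim_xX$ and $\operatorname{codim}_xX$ are its local dimension and codimension at $x$.

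## 2 Preliminaries

### 2.1 The index of a degenerate critical point

Let $F$ be a smooth function and $x$ a point. For a neighborhood $U$ of $x$, put $U^-=U\cap\{F<F(x)\}$.

**Definition 1.** The *index* $\operatorname{ind}(F,x)$ is the least $k\ge0$ for which the following property fails, or $\infty$ if there is none:

> $(P_k)$ Every neighborhood $U$ of $x$ contains a neighborhood $V$ such that each continuous map $\mathbb S^{k-1}\to V^-$ extends to a continuous map $\mathbb D^k\to U^-$.

Since $\mathbb S^{-1}$ is empty, index zero means that $x$ is a local minimum. Index one means that the region below $x$ is locally disconnected, as at the mountain-pass points of Hofer (1985). Regular points have infinite index. At a Morse or Morse–Bott point, the index is the number of negative Hessian eigenvalues. It is unchanged by a change of coordinates, and by adding variables on which $F$ does not depend.

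Our basic tool is to eliminate variables that occur linearly. This is a real analogue of the "dimensional reduction" of Behrend et al. (2013).

**Lemma 2.** *Let $F(x,y)=\langle y,p(x)\rangle$ for a polynomial map $p$, and let $x_0\in Z=p^{-1}(0)$. Then*
$$\operatorname{ind}(F,(x_0,0))=\operatorname{codim}_{x_0}Z\ \ge\ \tfrac12\operatorname{codim}_{(x_0,0)}Crit(F).$$

*Proof.* Let $c=\operatorname{codim}_{x_0}Z$. If $c=0$ then $p\equiv0$ and the claim is clear, so assume $c\ge1$. Take small balls $B$ and $B'$ centered at $x_0$ and $0$. The projection $(B\times B')^-\to B\setminus Z$ has convex fibers and a section $y=-\delta p(x)/|p(x)|$, so it is a homotopy equivalence. A generic disk of dimension $k<c$ in $B$ misses $Z$. Hence $(P_k)$ holds for $k<c$.

Arbitrarily near $x_0$, the set $Z$ has a relatively open piece $Y$ that is a submanifold of codimension $c$. Consider the boundary of a small disk normal to $Y$. Links of points in a real algebraic set have even Euler characteristic (Sullivan, 1971), so the top-dimensional part of $Z\cap B$ is a locally finite cycle mod 2 in $B$. If our sphere bounded a disk in $B\setminus Z$, the two disks would form a $c$-sphere with odd intersection number with this cycle. That is impossible in a ball, so $(P_c)$ fails.

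Finally, shrink $Y$ so that $dp$ has constant rank $c'$ on it. We have $c'\le c$ because $dp$ vanishes on the tangent spaces of $Y$. The pairs with $x\in Y$ and $y\perp\operatorname{im}dp(x)$ are critical, and they form a manifold of codimension $c+c'\le2c$. ∎

### 2.2 Linear networks and vanishing products

Fix widths $d_0,\dots,d_h$ with $h\ge2$, and a smooth function $\ell$ on $\mathbb R^{d_h\times d_0}$. For $\theta=(W_h,\dots,W_1)$ with $W_i\in\mathbb R^{d_i\times d_{i-1}}$, we write
$$\overline W=\mu(\theta)=W_h\cdots W_1,\qquad L=\ell\circ\mu .$$
Let $d_\theta$ be the number of parameters, $m=\min(d_0,d_h)$ and $r=\min_id_i$. The variety $\mathcal M_e$ of matrices of rank at most $e$ has dimension $e(d_0+d_h-e)$, and the functional space is $\mathcal M_r$.

For $\mathbf n=(n_0,\dots,n_{h-1})$, let $C(\mathbf n)$ be the codimension of $\{X_{h-1}\cdots X_1=0\}$ in the space of tuples with $X_i\in\mathbb R^{n_i\times n_{i-1}}$. We can stratify this set by the ranks $e_i$ of $X_i\cdots X_1$. At step $i$, the matrix $X_i$ must have rank $e_i$ on a given subspace of dimension $e_{i-1}$. Thus
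$$C(\mathbf n)=\min\sum_{i=1}^{h-1}(e_{i-1}-e_i)(n_i-e_i),\tag{1}$$
where the minimum is over $n_0=e_0\ge e_1\ge\dots\ge e_{h-1}=0$ with $e_i\le n_i$.

Pepin Lehalleur & Rimányi (2024) give a closed formula and show that $C$ is symmetric in its arguments. If we sort them increasingly and put $a_i=e_{i-1}-e_i$, the sum in (1) becomes $\sum a_in_i-\sum_{i<j}a_ia_j$, with $\sum a_i=n_0$. Consequently,
$$n_0n_1-\binom{n_0}{2}\ \le\ C(\mathbf n)\ \le\ n_0n_1\qquad(n_0\le n_1\le\cdots).\tag{2}$$

## 3 Main results

Throughout, $\theta$ is a critical point of $L$, and
$$e=\operatorname{rk}\overline W,\qquad g=\operatorname{rk}\nabla\ell(\overline W),\qquad\mathbf n=(g,\,d_1-e,\dots,d_{h-1}-e).$$
The longer proofs are in the appendix.

### 3.1 Properties of the trace of a product

Consider cyclic tuples $\xi=(X_h,\dots,X_1)$ with $X_i\in\mathbb R^{n_i\times n_{i-1}}$ and $n_h=n_0$, and let
$$f(\xi)=\operatorname{tr}(X_h\cdots X_1).$$
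A tuple is critical exactly when every product of $h-1$ cyclically consecutive matrices vanishes.

**Theorem 3.** *For any dimensions $\mathbf n$ and any $\xi\in Crit(f)$,*
$$\operatorname{ind}(f,\xi)=\tfrac12\operatorname{codim}_\xi Crit(f)\ \ge\ C(\mathbf n),$$
*with equality on the right at $\xi=0$.*

To connect $f$ with the loss, we split off the rank-$e$ part of the network by block elimination, as in Aoyagi (2024).

**Lemma 4.** *After linear changes of basis in the layers, there are smooth coordinates $(u,W_h',\dots,W_1',z)$ near $\theta$, with $W_i'\in\mathbb R^{(d_i-e)\times(d_{i-1}-e)}$, in which*
$$\mu=M(u)+(0\oplus S),\qquad S=W_h'\cdots W_1'.$$
*Here $M$ is a chart of $\mathcal M_e$ around $\overline W$. At $\theta$ we have $u=0$, $S=0$ and $\operatorname{rk}W_i'=\operatorname{rk}W_i-e$.*

Thus $L=\tilde\ell(u,S)$ for a smooth function $\tilde\ell$. Criticality in $u$ says that $\nabla\ell(\overline W)$ is normal to $\mathcal M_e$, so it equals $0\oplus G$ with $G=\nabla_S\tilde\ell(0,0)$. In particular $g\le m-e$. After another change of bases we have $G=I_g\oplus0$. Splitting $S$ into the corresponding blocks $S_{ij}$, we get
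$$L=L(\theta)+\operatorname{tr}S_{11}+O(|u|^2+|S|^2).\tag{3}$$
Moreover $\operatorname{tr}S_{11}=f(\xi)$, where $\xi$ consists of the first $g$ rows of $W_h'$, the middle matrices $W_i'$, and the first $g$ columns of $W_1'$. By (3), $f$ is critical at $\theta$.

### 3.2 Application to linear networks

The following is our main result.

**Theorem 5.** *For every architecture, every smooth $\ell$ and every $\theta\in Crit(L)$,*
$$\operatorname{ind}(L,\theta)\ \ge\ C(g,\,d_1-e,\dots,d_{h-1}-e).$$

If $e<r$ and $\nabla\ell(\overline W)\ne0$, all arguments are positive and $C\ge1$. Applying the theorem to $\ell$ and $-\ell$ then shows that $\theta$ is a saddle, as in Proposition 9 of Trager et al. (2020).

The remainder in (3) cannot simply be discarded. For instance, $\{x_1x_2x_3<0\}$ has four components near the origin, while $\{x_1x_2x_3-x_2^2<0\}$ has two. The proof instead uses a flow with short trajectories to move spheres into a region where $f$ dominates the remainder.

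**Corollary 6.** *Let $\ell$ be smooth and convex, and let $w$ be the smallest hidden width. Every critical point that is not a global minimum satisfies*
$$\operatorname{ind}(L,\theta)+\operatorname{rk}\overline W\ \ge\ w.$$

*Proof.* Convexity gives $g\ge1$, and we may assume $e<w$. All entries of $\mathbf n$ are then positive, so by (2) $C(\mathbf n)$ is at least the second smallest entry. That entry is at least $w-e$. ∎

For index zero, the corollary says that a non-global local minimum has rank $r$ and is therefore pure. This is the main assertion of Proposition 10 of Trager et al. (2020). The same proof shows that a spurious saddle can have index one only if at least two entries of $\mathbf n$ equal $1$.

We call $\overline W$ *nondegenerate* if $g=m-e$ and the Hessian of $\ell|_{\mathcal M_e}$ at $\overline W$ is nonsingular. This is the usual condition of stratified Morse theory (Goresky & MacPherson, 1988). It involves only function space and places no restriction on the factorization $\theta$.

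**Theorem 7.** *Suppose that $\overline W$ is nondegenerate, with Morse index $\iota$ on $\mathcal M_e$. Then*
$$\operatorname{ind}(L,\theta)=\iota+\tfrac12\big(\operatorname{codim}_\theta Crit(L)-\dim\mathcal M_e\big).$$
*If every $W_i$ has rank $e$, this equals $\iota+C(\mathbf n)$. For all critical factorizations,*
$$\operatorname{ind}(L,\theta)+\operatorname{ind}(-L,\theta)+\dim_\theta Crit(L)=d_\theta .$$

The last identity is familiar for Morse–Bott functions. Here it holds even where the critical locus is singular and the Hessian is zero.

Nondegeneracy is generic: for almost every matrix $Y$, it holds at all critical points for the loss $\ell-\langle Y,\cdot\rangle$. Indeed, consider the map $(W,N)\mapsto\nabla\ell(W)-N$ on the normal bundle of the manifold of rank-$e$ matrices. This bundle has dimension $d_0d_h$. Regular values $Y$ give nonsingular Hessians, and the pairs with $\operatorname{rk}N<m-e$ form a null set. The claim follows from Sard's theorem.

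### 3.3 The quadratic loss

Let $\ell(W)=|W-Q|^2$. If the $m$ singular values of $Q$ are distinct and positive, all critical products are nondegenerate, by Theorem 12 of Trager et al. (2020) and the Hessian computation in its proof. Theorem 7 thus extends their index formula from pure critical points to all critical points, including the non-strict saddles of Achour et al. (2024). The quadratic loss also shows that Theorem 5 is optimal.

**Proposition 8.** *For every architecture and all $0\le e\le r$ and $0\le g\le m-e$, some quadratic loss has a critical point with these ranks and with index exactly $C(\mathbf n)$.*

*Proof.* Take $Q=2I_e\oplus I_g\oplus0$, $W_h=2I_e\oplus0$, and $W_i=I_e\oplus0$ for $i<h$. This point is critical and has the required ranks. If $g=0$ it is a global minimum and $C=0$, so assume $g\geq 1$.

Suppose first that $d_0=d_h=e+g$. Near $\overline W$, the points of $\mathcal M_e$ are
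$$\begin{pmatrix}2I+a&b\\c&c(2I+a)^{-1}b\end{pmatrix}.$$
The quadratic part of $\ell$ is $|a|^2+|b|^2+|c|^2-\operatorname{tr}(cb)$, which is positive definite. Theorem 7 gives the index $C(\mathbf n)$.

In general, set to zero all columns of $W_1$ and rows of $W_h$ beyond the first $e+g$. This is a retraction onto the parameters of the network just considered. It fixes $\theta$ and does not increase $L$. So $(P_k)$ for the larger network implies $(P_k)$ for the smaller one, and the index is at most $C(\mathbf n)$. Theorem 5 gives equality. ∎

**Example 9.** Let all widths equal $n$ and let $Q=I$. By (1), the index of the origin is $n^2$ for $h=2$, $\lceil3n^2/4\rceil$ for $h=3$, and $n(n+1)/2$ for $h>n$. For $h\ge3$ the Hessian there is zero.

The index can vary within one fiber of $\mu$. For $n=2$ and $h=3$, the critical points with $\overline W=0$ form four components in $\mathbb R^{12}$. Three have codimension $8$ and consist of tuples with two zero matrices. The fourth has codimension $6$ and generic ranks $(1,1,1)$. Hence $(I,0,0)$ has index $4$. The point $(1\oplus0,\,0,\,0)$ has index $3$, although its Hessian has only two negative eigenvalues.

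## 4 Conclusions

The fact that bad minima of linear networks are pure is the index-zero case of a sharp inequality, valid for all smooth losses. For generic losses, the parameterization adds the same amount to the index of $L$ and of $-L$, and this amount is determined by the local dimension of the critical locus.

At degenerate products we obtain only the lower bound, and the exact index remains open. Our results also concern the static landscape, and give no estimate of the time gradient descent spends near a saddle.

## A Appendix

### A.1 Proof of Theorem 3

Indices are taken modulo $h$. The group $\mathcal G=\prod_iGL(n_i)$ acts on cyclic tuples by change of basis and preserves $f$. We first construct a graded version of the transverse slices of Arnold (1971), with a contracting action in the manner of Slodowy (1980).

**Lemma 10.** *Let $\xi\in Crit(f)$. There are elements $\Delta(t)\in\mathcal G$, smooth in $t\in\mathbb R_{>0}^h$, and a linear complement $E$ to the tangent space of the orbit $\mathcal G\xi$, with the following properties.*

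1. *The linear map $\lambda_t:(X_i)_i\mapsto(t_i\Delta_iX_i\Delta_{i-1}^{-1})_i$ fixes $\xi$.*
2. *$E$ has a basis whose elements carry labels $I$, which are nonempty proper subsets of $\mathbb Z/h$. The map $\lambda_t$ multiplies an element with label $I$ by $\prod_{i\in I}t_i$.*

*Proof.* The tuple $\xi$ defines a nilpotent operator of degree one on the graded space $\bigoplus_i\mathbb R^{n_i}$. Choose a Jordan basis of homogeneous vectors. For a basis vector $v\in\mathbb R^{n_i}$, let $s(v)$ be the number of vectors that follow it in its Jordan chain. Criticality gives $s(v)\le h-2$. Define
$$\Delta_iv=t_{i+1}\cdots t_{i+s(v)}\,v .$$
If $X_iv'=v$ for a basis vector $v'$, then $s(v')=s(v)+1$. This proves the first property.

Let $E'$ be spanned by the matrix units that send the last vector of a chain, lying in some $\mathbb R^{n_{i-1}}$, to a basis vector $v\in\mathbb R^{n_i}$. Such a unit scales as required, with label $\{i,\dots,i+s(v)\}$.

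The tangent space of the orbit consists of the tuples $(z_iX_i-X_iz_{i-1})_i$. Given any tuple $\dot X$, let $z$ vanish on the first vector of each chain, and define it along the chain by $z_i(X_iv)=\dot X_iv+X_iz_{i-1}v$. The resulting tangent vector agrees with $\dot X$ except on last vectors, so their difference lies in $E'$. A subset of our matrix units therefore spans a complement $E$. ∎

By the inverse function theorem, $(q,\eta)\mapsto q\cdot(\xi+\eta)$ is a chart near $\xi$, where $\eta\in E$ and $q$ ranges over a suitable submanifold of $\mathcal G$. In this chart $f$ is the polynomial $f_E(\eta)=f(\xi+\eta)$, and
$$f_E(\lambda_t\eta)=t_1\cdots t_h\,f_E(\eta).$$
Fix any $j\in\mathbb Z/h$ and write $\eta=(x,y)$, where $y$ collects the coordinates whose labels contain $j$. Homogeneity in $t_j$ shows that
$$f_E(x,y)=\langle y,p(x)\rangle\tag{4}$$
for a polynomial map $p$. Put $Z=p^{-1}(0)$ and $\Sigma=Crit(f_E)$. Both sets are invariant under $\lambda_t$, which contracts $E$ to $0$. Their local dimensions at $0$ therefore equal their dimensions.

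*Proof of Theorem 3.* Lemma 2 gives $\operatorname{ind}(f,\xi)=\operatorname{codim}Z\ge\frac12\operatorname{codim}\Sigma$, for every choice of $j$. Also $\operatorname{codim}\Sigma=\operatorname{codim}_\xi Crit(f)$. We prove the reverse inequality by induction on $\dim E$, the codimension of the orbit.

Suppose $\Sigma=\{0\}$. No point $(0,y)$ with $y\ne0$ is critical, so $dp(0)$ is surjective. Thus $Z$ is a manifold of codimension $\dim y$ near $0$. Since $Z\times\{0\}\subset\Sigma$, we get $\dim x=\dim y$. The index is then $\frac12\dim E$, as claimed.

Otherwise $\Sigma$ has positive dimension. Let $\Sigma^*$ be the set of points where its local dimension is maximal. This set is closed and $\lambda_t$-invariant. Take a nonzero $\eta\in\Sigma^*$, choose a nonzero coordinate of $\eta$, and choose $j$ outside the label of that coordinate. Letting $t_j\to0$ yields a point $\eta'=(x,0)\in\Sigma^*$ with $x\ne0$. After contracting $\eta'$, we may assume that $\xi'=\xi+\eta'$ lies in our chart. Then $\xi'$ is critical and $x\in Z$. By Lemma 2,
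$$\operatorname{ind}(f,\xi)=\operatorname{codim}Z\le\operatorname{codim}_xZ=\operatorname{ind}(f,\xi').$$
Since $\eta'\in\Sigma^*$, the critical locus has the same local codimension at $\xi'$ as at $\xi$.

It remains to check that the induction hypothesis applies to $\xi'$. Lemma 10 for $\xi'$ shows that multiplying its matrices by positive scalars preserves its orbit. The orbit therefore contains the curve $s\mapsto\lambda_{(s,\dots,s)}\xi'$, whose velocity is a nonzero vector of $E$. The orbit is also transverse to $\xi+E$, so its codimension is less than $\dim E$. This completes the induction.

Finally, $Crit(f)$ is a cone, so its local codimension is smallest at $0$. There, Lemma 2 with $y=X_h$ gives the index $C(\mathbf n)$. ∎

### A.2 Proofs of Lemma 4 and Theorem 7

*Proof of Lemma 4.* Choose input and output bases with $\overline W=I_e\oplus0$. Layer $i$ is the direct sum of $W_i\cdots W_1(\mathbb R^e)$ and the kernel of the first $e$ rows of $W_h\cdots W_{i+1}$. The weights respect these splittings. In suitable bases, we thus have $W_i=I_e\oplus W_i'$ at $\theta$.

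For nearby parameters, set $T_0=I$ and take successive block LU decompositions
$$W_iT_{i-1}=T_i\begin{pmatrix}a_i&b_i\\0&W_i'\end{pmatrix},\qquad T_i=\begin{pmatrix}I&0\\c_i&I\end{pmatrix}.$$
The blocks $(a_i,b_i,c_i,W_i')_i$ are smooth coordinates, and
$$\mu=T_h\begin{pmatrix}a&b\\0&S\end{pmatrix}=\begin{pmatrix}a&b\\c_ha&c_hb\end{pmatrix}+(0\oplus S).$$
Here $(a\ \ b)$ equals $a_h\cdots a_2\,(a_1\ \ b_1)$ plus a term independent of $a_1,b_1$. We may therefore replace $(a_1,b_1)$ by $(a,b)$. Put $u=(a-I,b,c_h)$, and let $z$ collect the unused coordinates. ∎

*Proof of Theorem 7.* Let $\phi(u)=\tilde\ell(u,0)$. By Taylor's formula,
$$\tilde\ell(u,S)=\phi(u)+\langle\Gamma(u,S),S\rangle,$$
with $\Gamma$ smooth and $\Gamma(0,0)=G$.

Suppose $g=d_0-e$. Criticality of $f$ gives $W_{h-1}'\cdots W_1'=0$ at $\theta$, so the derivative of $S$ in $W_h'$ vanishes there. Hence replacing the first $g$ rows of $W_h'$ by $\Gamma^TW_h'$ is a local change of coordinates fixing $\theta$. If instead $g=d_h-e$, we replace the first $g$ columns of $W_1'$ by $W_1'\Gamma^T$ in the same way. In either case $L=\phi(u)+f(\xi)$ in the new coordinates. It follows that
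$$\operatorname{codim}_\theta Crit(L)=\dim\mathcal M_e+\operatorname{codim}_\xi Crit(f).\tag{5}$$

Apply the Morse lemma to $\phi$ and (4) to $f$. Up to unused variables, $L-L(\theta)$ becomes
$$F=|u_+|^2-|u_-|^2+\langle y,p(x)\rangle,\qquad\dim u_-=\iota .$$
This polynomial is homogeneous for positive weights on its variables. So for every ball $B$ centered at $0$, the inclusion $B^-\subset\{F<0\}$ is a homotopy equivalence.

The projection of $\{F<0\}$ to $(u_-,x)$ has convex fibers, and its image is the complement of $\{0\}\times Z$. It has the section $u_+=0$, $y=-p(x)$, so it too is a homotopy equivalence. The general position and linking arguments of Lemma 2 now give
$$\operatorname{ind}(L,\theta)=\iota+\operatorname{codim}Z=\iota+\operatorname{ind}(f,\xi).$$
Theorem 3 and (5) yield the first formula. If all $W_i$ have rank $e$, then $\xi=0$ and the index is $\iota+C(\mathbf n)$. For the last identity, apply the first formula to $-\ell$, whose index on $\mathcal M_e$ is $\dim\mathcal M_e-\iota$, and add. ∎

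### A.3 Proof of Theorem 5

Write $C=C(\mathbf n)$. We may assume $C\ge1$ and $L(\theta)=0$. We use the coordinates of Section 3.1, omit $z$, and drop the primes. Thus $S=W_h\cdots W_1$ and $f=\operatorname{tr}S_{11}$.

We begin with one more change of coordinates. Consider
$$\hat\ell(u,S,\alpha,\beta)=\tilde\ell\left(u,\begin{pmatrix}I&\alpha\\0&I\end{pmatrix}S\begin{pmatrix}I&0\\\beta&I\end{pmatrix}\right).$$
At $u=0$, $S=0$, the off-diagonal blocks of $\nabla_S\hat\ell$ are $\beta^T$ and $\alpha^T$. The implicit function theorem gives smooth $\alpha(u,S_{22})$ and $\beta(u,S_{22})$, zero at the origin, for which these blocks vanish at $S=0\oplus S_{22}$. Multiply $W_h$ and $W_1$ by the corresponding triangular matrices. This leaves $u$ and $S_{22}$ unchanged, so it is an invertible substitution fixing $\theta$.

After this substitution, (3) still holds. Writing $A^2=|S_{11}|^2+|S_{12}|^2+|S_{21}|^2$, we also have
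$$\nabla_S\tilde\ell=(I_g\oplus0)+O(|u|+|S|),\qquad\nabla_{S_{12}}\tilde\ell,\ \nabla_{S_{21}}\tilde\ell=O(A).\tag{6}$$
Fix a small open coordinate ball $\mathcal B$ around $\theta$. Implied constants, and constants denoted by $K$, depend only on $\mathcal B$, $\tilde\ell$ and the architecture.

The first lemma shows that the singular values of $S$ below a gap can be rescaled by a small motion of the weights.

**Lemma 11.** *Let $0<\rho<\sigma\le1$, and consider a point of $\mathcal B$ where $S$ has no singular value in $(\rho,\sigma)$. Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors with singular value at least $\sigma$, and let $\Pi'=I-\Pi$. There is a variation $v$ of the weights with*
$$dS(v)=\Pi'S,\qquad|v|=O\big((\rho/\sigma)^{1/h}\big).$$

*Proof.* For a matrix $H$, let $\nu$ be the norm of the gradient of $\operatorname{tr}(SH)$ with respect to the weights. By duality, it suffices to prove $\operatorname{tr}(\Pi'SH)=O(\nu(\rho/\sigma)^{1/h})$ for every $H$.

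The blocks of this gradient are the transposes of $D_i=W_{i-1}\cdots W_1HW_h\cdots W_{i+1}$. With $N=SH$, we have
$$N=W_hD_h,\qquad HS=D_1W_1,\qquad N^h=SD_1D_2\cdots D_h .$$
In particular $N$ and $HS$ are $O(\nu)$. Let $S^+$ be the pseudoinverse. Then $\Pi=SS^+\Pi$, the operator norm of $S^+\Pi$ is at most $1/\sigma$, and $\Pi'S=O(\rho)$. Hence
$$\Pi'N\Pi=(\Pi'S)(HS)(S^+\Pi)=O(\nu\rho/\sigma).$$
Substituting $\Pi'N=\Pi'N\Pi'+\Pi'N\Pi$ repeatedly in $\Pi'N^h$ gives
$$(\Pi'N\Pi')^h=\Pi'SD_1\cdots D_h+O(\nu^h\rho/\sigma)=O(\nu^h\rho/\sigma).$$
Every eigenvalue of $\Pi'N\Pi'$ is therefore $O(\nu(\rho/\sigma)^{1/h})$. So is its trace, which equals $\operatorname{tr}(\Pi'SH)$. ∎

Next we construct the flow. As in Łojasiewicz (1984), we bound lengths by the variation of a potential.

**Lemma 12.** *For every $\delta>0$ there are constants $\epsilon,K_\delta>0$ and a smooth vector field $v$ on $\Omega=\mathcal B\cap\{f\ne0,\ |u|+|S|<\epsilon\}$ such that:*

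1. *$du(v)=0$, $df(v)=f$, and $dL(v)$ has the sign of $f$;*
2. *every trajectory has length less than $\delta$;*
3. *any two points $P,P'$ of a trajectory satisfy $|S(P')|\le2|S(P)|+K_\delta\max(|f(P)|,|f(P')|)$.*

*Proof.* We will take $R$ large, and then $\epsilon$ small in terms of $R$. Implied constants do not depend on $R$. Put $\kappa=1/(h(m+1))$ and $\varphi(s)=(R^2+s^2)^{-\kappa/2}$, and define
$$\Phi=\varphi(1/|f|)+\operatorname{tr}\big[(R^2I+S^TS/f^2)^{-\kappa/2}\big].$$
The trace is $\sum_j\varphi(\sigma_j/|f|)$, where the $\sigma_j^2$ are the eigenvalues of $S^TS$. The function $\Phi$ is smooth on $\Omega$, and $0<\Phi=O(R^{-\kappa})$. We also have
$$0\le-s\varphi'(s)\le R^{-\kappa},\qquad-s\varphi'(s)\ge\tfrac\kappa4s^{-\kappa}\ \text{ for }s\ge R.\tag{7}$$

*Choosing a gap.* Fix a point of $\Omega$. For small $\epsilon$ we have $|S|\le1$ and $|f|R^{m+1}\le1$. Since $S$ has at most $m$ nonzero singular values, there is $0\le i\le m$ such that none lies in $(\rho,R\rho]$, where $\rho=|f|R^i$. Let $\sigma$ be the least singular value above $\rho$, or $1$ if there is none. Put $\omega=\sigma/|f|$. Then
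$$R\le\sigma/\rho\le\omega\le(\sigma/\rho)^{m+1}.$$
Lemma 11 gives $v_1$ with $dS(v_1)=\Pi'S$ and $|v_1|=O(\omega^{-\kappa})$. Writing $f_+=\operatorname{tr}(\Pi S)_{11}$, we have $df(v_1)=f-f_+$. By (6), $dL(v_1)=f-f_++O(\epsilon\rho)$.

*Supplying the term $f_+$.* We have $f_+=f-\operatorname{tr}(\Pi'S)_{11}=O(\rho)$. The identity $\Pi S=S(S^+\Pi)S$ also gives $|f_+|\le A^2/\sigma$. Since $f\ne0$ we have $A>0$. Put $\zeta=f_+/A^2$, so that
$$|\zeta|A\le(|f_+|/\sigma)^{1/2}=O\big((\rho/\sigma)^{1/2}\big)=O(\omega^{-\kappa}).$$
Let $v_2$ be the variation $\dot W_h=\zeta TW_h$, $\dot W_1=\zeta W_1T'$, where
$$T=\begin{pmatrix}S_{11}^T&S_{21}^T\\0&0\end{pmatrix},\qquad T'=\begin{pmatrix}0&0\\S_{12}^T&0\end{pmatrix}.$$
Then $|v_2|=O(\omega^{-\kappa})$ and $dS(v_2)=\zeta(TS+ST')$. The $(1,1)$ block of this matrix has trace $f_+$ and norm $O(|f_+|)$. Its off-diagonal blocks are $O(|\zeta|A|S|)$, and its $(2,2)$ block is zero. By (6), $dL(v_2)=f_++O(\epsilon|f_+|)$.

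Thus $v=v_1+v_2$ satisfies $df(v)=f$ and $dL(v)=f+O(\epsilon R^m|f|)$. For small $\epsilon$, this is property 1.

*The potential increases.* Regard $\Phi$ as a function of the pair $(S,f)$. The variation of this pair along $v$ is the sum of $(\Pi'S,f)$ and $(dS(v_2),0)$.

The first summand fixes $\sigma_j/|f|$ when $\sigma_j\le\rho$. It decreases the logarithm of every other argument of $\varphi$ at unit rate, and one of those arguments is $\omega$. By (7), it contributes at least $\frac\kappa4\omega^{-\kappa}$ to $d\Phi(v)$.

The second summand is tangent to the curve $e^{s\zeta T}Se^{s\zeta T'}$. Along it, the logarithms of the nonzero singular values change at rate $O(|\zeta|A)$. By (7), it contributes $O(R^{-\kappa}\omega^{-\kappa})$.

For large $R$ we conclude that $d\Phi(v)\ge\frac\kappa8\omega^{-\kappa}$. Hence, for a constant $K$,
$$|v|<K\,d\Phi(v),\qquad|dS(v)|<K\big(R^m|f|+|S|\,d\Phi(v)\big).\tag{8}$$

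*Gluing.* Extend $v$ near the chosen point as a constant vector, rescaled so that $df(v)=f$. Property 1 and (8) persist nearby, and they are convex conditions on $v$. A partition of unity gives a smooth field satisfying them on all of $\Omega$.

By (8), trajectories have length $O(R^{-\kappa})$, which proves property 2 for large $R$. Along a trajectory, $|f|$ grows exponentially at unit rate, so its time integral over a segment is at most its maximum there. Property 3 follows from (8) and Grönwall's inequality once $K\sup\Phi\le\log2$. ∎

We also need a uniform version of the bound in Theorem 3.

**Lemma 13.** *For every $\delta'>0$ there is $s>0$ with the following property. Every continuous map $\gamma$ from a compact polyhedron of dimension less than $C$ to $\overline{\mathcal B}\cap\{f\le s\}$ is within $\delta'$ of a continuous map into $\{f<0\}$.*

*Proof.* By Theorem 3, $f$ has index at least $C$ at each of its zeros. The set $\mathcal K=\overline{\mathcal B}\cap\{f\le0\}$ is compact. So for every $a>0$ there is $a'\in(0,a)$ such that the following holds for all $q$ within $a'$ of $\mathcal K$ and all $0\le j<C$: each map $\mathbb S^{j-1}\to B(q,a')\cap\{f<0\}$ extends over $\mathbb D^j$ in $B(q,a)\cap\{f<0\}$.

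Set $a_C=\delta'/2$ and, going downwards, $a_j=a_{j+1}'/2$. Choose $s$ so that $\overline{\mathcal B}\cap\{f\le s\}$ lies within $a_0$ of $\mathcal K$. Triangulate the polyhedron so that $\gamma$ varies by less than $a_0$ on each simplex, and pick a point $q$ in the image of each simplex.

By induction on $j$, we map each $j$-simplex into $B(q,a_{j+1})\cap\{f<0\}$. This is possible because its boundary has already been mapped into $B(q,2a_j)\cap\{f<0\}$. The resulting map is within $a_C+a_0<\delta'$ of $\gamma$. ∎

*Proof of Theorem 5.* Fix $k<C$ and a neighborhood $U\subset\mathcal B$ of $\theta$. We verify $(P_k)$.

We first construct a contraction. Close the weights at $\theta$ into a cycle of $h+1$ matrices by appending a zero matrix. Since $S=0$ at $\theta$, Lemma 10 applies to this cycle. Take $t_h=t\in(0,1]$ and all other $t_i=1$. The formula for $\Delta$ gives $\Delta_0=I$ and $\Delta_h=I$. So the map $q\cdot(\xi+\eta)\mapsto q\cdot(\xi+\lambda_t\eta)$ multiplies $S$ by $t$, and it keeps the appended matrix zero.

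Scaling $u$ as well, we obtain a neighborhood $U_1\subset U$ and a continuous family of maps $\Lambda_t:U_1\to U_1$ that multiply $u$ and $S$ by $t$, with $\Lambda_1=\mathrm{id}$. By (3),
$$L\circ\Lambda_t\le t\big(f+Kt(|u|^2+|S|^2)\big).\tag{9}$$

By Theorem 3, there is $\delta>0$ such that the closed ball $U_2$ of radius $4\delta$ around $\theta$ lies in $U_1$, and every $(k-1)$-sphere in $U_2\cap\{f<0\}$ bounds a disk in $U_1\cap\{f<0\}$. Apply Lemma 12 with this $\delta$. For a small $\tau>0$, put
$$V=B(\theta,\delta)\cap\{|u|<\tau,\ |S|<\tau,\ |f|<\tau\}.$$

Let $\gamma:\mathbb S^{k-1}\to V^-$ be continuous. By compactness, $L\circ\gamma<-\epsilon_0$ for some $\epsilon_0>0$. Choose $\delta'<\delta$ so that a displacement of at most $\delta'$ within $U_2$ changes $L$ by less than $\epsilon_0$, and each of $u,S,f$ by less than $\tau$. Let $s$ be given by Lemma 13. We deform $\gamma$ in three steps.

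1. Where $f>s$, follow $v$ backwards for time $\log(f/s)$. This does not increase $L$, and afterwards $f\le s$ on the whole sphere.
2. Move along straight segments to the map supplied by Lemma 13. Throughout this step $L<0$, and afterwards $-2\tau<f<0$.
3. Follow $v$ forwards for time $\log(2\tau/|f|)$. This decreases $L$, and afterwards $f=-2\tau$.

Each step moves points by less than $\delta$, so the sphere stays in $U_2$. Lemma 12 also gives $|u|+|S|\le K'\tau$ throughout, with $K'$ independent of $\tau$ and $\gamma$. We choose $\tau$ so small that $K'\tau<\epsilon$ and $KK'^2\tau<2$. The first condition keeps the trajectories in a compact subset of $\Omega$, so they exist for the stated times. The second ensures that $f+K(|u|^2+|S|^2)<0$ on the final sphere.

That sphere bounds a disk in $U_1\cap\{f<0\}$. By (9), the maps $\Lambda_t$ keep the sphere in $\{L<0\}$ for all $t\in(0,1]$. By (9) and compactness, they carry the whole disk into $\{L<0\}$ for small $t$. Joining this disk to the homotopies above extends $\gamma$ to a map $\mathbb D^k\to U^-$. When $k=0$ the sphere is empty, and only this last paragraph is needed.

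Thus $(P_k)$ holds for all $k<C$. ∎
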